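\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bs}{\mathbf s}
\newcommand{\one}{\mathbf 1}

\title{When Do Two Incident Histories Separate?\\
A Short Proof of Full-Information Convergence\\ under Turbulent AI Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a small error in a Hawkes kernel cause only a small error in the value of a
control problem, even when the intensity drives the volatility? Yan, Roze,
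Upadhyay, Tatar and Mastrolia prove that it does in their model of human--AI
delegation. Their proof follows the error through the self-exciting feedback,
using a Volterra resolvent, moment interpolation and jump-martingale estimates.
We give a proof that needs none of these. We stop the exact and approximate
systems at the first incident they do not share. Before that time the intensity
error is explicit and the jumps cancel, and the probability of reaching it is at
most the $L^1$ kernel error $\epsilon_K$ times the expected number of incidents.
The argument proves the whole theorem and bounds the value error by
$C\sqrt{\epsilon_K}$. An example shows that this order is optimal.
\end{abstract}

\section{Introduction}

In the delegation model of \citet{yan2026}, the errors of an AI agent form a
Hawkes process. Each incident makes further incidents more likely, and a high
incident rate makes the project more volatile. To compute a supervision policy,
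one replaces the memory kernel by a sum of $K$ exponentials. The main
approximation result of that paper, the full-information convergence theorem
\cite[Theorem~A.6]{yan2026}, justifies this step: states, intensities and
objectives converge, uniformly over controls, as the $L^1$ kernel error
$\epsilon_K$ tends to zero.

The apparent obstacle is feedback. A kernel error adds or removes an incident,
which changes the intensity, which adds or removes more incidents. This leads
to the question:
\begin{quote}\itshape
Must a convergence proof follow this cascade, or is it enough to know that the
cascade rarely starts?
\end{quote}

\paragraph{Stopping before the cascade.}
It is enough. Drive both systems with the same noise, and let $\tau$ be the first
time at which only one of them has an incident. Up to $\tau$, the two intensities
are computed from the same history, so their difference is a finite sum of
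translates of the kernel error. This observation is used twice. It gives
$\P(\tau\le T)\le C\epsilon_K$ by direct integration. It also controls the states
before $\tau$, where their difference has no jumps. On the rare event
$\{\tau\le T\}$, the moment hypothesis of the theorem suffices.

\paragraph{Contributions.}
(i) A self-contained proof of \cite[Theorem~A.6]{yan2026} with no additional
hypothesis. Its only tools are the compensation formula, It\^o's isometry, and
the inequalities of Doob, Gronwall and Cauchy--Schwarz.
(ii) A value error of order $\epsilon_K^{1/2}$, with a matching lower bound. The
original theorem states no rate, and its proof yields $\epsilon_K^{1/3}$. The
bound for restricted observations \cite[Theorem~A.11]{yan2026} is a separate
result, which we do not revisit.

Section~\ref{sec:related} reviews earlier arguments, Section~\ref{sec:model}
fixes the setting, Section~\ref{sec:proof} contains the proof and the example,
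and Section~\ref{sec:conclusion} discusses the scope of the method.

\section{Related Work}
\label{sec:related}

\paragraph{Kernel approximation in Hawkes-driven control.}
\citet{khabou2025} prove continuity in the kernel for Hawkes jump-diffusions
under a stability condition. For state-independent intensities, they bound the
intensity error in $L^1$ and $L^2$ and then the state error (their
Proposition~2.1 and Theorem~2.2). \citet{bielecki2026} allow controlled kernels
and rely on a uniform bound for Volterra resolvents (their Lemma~3.1). In neither
model does the intensity enter the volatility. To cover that case,
\citet{yan2026} import the resolvent bound and the $L^1$ intensity comparison of
\cite{bielecki2026}, and interpolate with fourth moments to reach $L^2$. They then
estimate the drift, Brownian, compensated-jump and compensator parts of the state
error. All three works compare the intensities over the whole horizon. We compare
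them only while the histories agree. This removes the integral inequality for the
intensity and its resolvent, the interpolation, and both jump terms.

\paragraph{Coupling up to the first disagreement.}
The device itself is not new. Total-variation bounds in terms of compensators
go back to \citet{brown1983} and \citet{kabanov1983}, and the coupling of Hawkes
processes through one Poisson measure to \citet{bremaud1996}. Splitting a strong
error according to whether two thinnings agree is familiar in numerical analysis;
see \citet{lemaire2020}. Closest to our argument, \citet[Lemma~2.3]{li2026}
compute the law of the first unmatched arrival for two uncontrolled Hawkes
processes with the same exponential kernel and different initial intensities,
in order to prove continuity of a value function. Lemma~\ref{lem:first} uses the
same compensation identity. Our contribution is to apply it to a perturbation of
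a controlled kernel, and to observe that no other Hawkes estimate is then needed.

\section{From a common noise to two delegation problems}
\label{sec:model}

\subsection{Model and objective}

We recall the setting of \cite[Appendix~A]{yan2026}. Fix $T<\infty$. The following
are independent: an initial condition $(\bS_0,I_0)\in\R^2\times\{0,1\}$; a
three-dimensional Brownian motion $B$; for each incident type $j\in\{S,A\}$, a
Poisson measure $\Pi^j$ on $(0,T]\times\R_+\times\R^2$ with intensity
$dt\,d\theta\,\rho_j(dm)$, where $\rho_j$ is a probability law; and a Poisson
measure $\Pi^{\rm sw}$ with intensity $dt\,d\theta$. A \emph{control}
$\pi=(a,e,\nu)$ is a process with values in the compact set
$U=A\times E\times[0,\bar\nu]$ that is predictable for the augmented filtration
of these objects. Suprema over $\pi$ run over all controls.

\paragraph{Regime and effort.}
For a fixed safeguard level $\varepsilon\in E$, a control determines the switch
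count $J$, the regime $I$ and the effective effort $\bar e$ by
\begin{gather*}
 dJ_t=\int\one_{\{\theta\le\nu_t\}}\Pi^{\rm sw}(dt,d\theta),\qquad
 dI_t=(1-2I_{t-})\,dJ_t,\\
 \bar e_t=(1-I_{t-})e_t+I_{t-}\varepsilon .
\end{gather*}
No kernel appears here, so these processes are shared by all the systems below.

\paragraph{Incidents and state.}
Let $\Phi^0=\Phi$ be the true $2\times2$ kernel and, for $K\ge1$, let
$\Phi^K(r,e)=\sum_{k=1}^KQ_{K,k}(e)\,\mathrm e^{-\beta kr}$ be its approximation.
The kernels and the baseline $\mu$ are deterministic and entrywise nonnegative,
and all coefficients are measurable. For $q\in\{0,K\}$, the intensity
$\lambda^q$, the counts $N^q$ and the state $\bS^q=(X^q,R^q)$ solve
\begin{align}
 \lambda^q_t&=\mu(t,\bar e_t)+\int_{(0,t)}\Phi^q(t-s,\bar e_t)\,dN^q_s,
   \label{eq:intensity}\\
 dN^{q,j}_t&=\int\one_{\{\theta\le\lambda^{q,j}_t\}}\Pi^j(dt,d\theta,dm),\notag\\
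 d\bS^q_t&=b^q_t\,dt+\Sigma^q_t\,dB_t
   +\sum_j\int m\,\one_{\{\theta\le\lambda^{q,j}_t\}}\Pi^j(dt,d\theta,dm),
   \label{eq:state}
\end{align}
with $N^q_0=0$, $\bS^q_0=\bS_0$ and
$(b^q_t,\Sigma^q_t)=(b,\Sigma)(t,\bS^q_{t-},I_{t-},\pi_t,\lambda^q_t)$.
We omit the superscript $0$.

\paragraph{Objective.}
The supervisor earns a running reward $r_0$ and a terminal reward $g(X^q_T)$.
The charges are $\frac\eta2[X^q]_T$ for risk, $\frac12\kappa(i)\nu^2$ per unit
time for the switching rate, and $\chi_{i,1-i}$ for each switch out of regime
$i$, with nonnegative constants. After compensating the jumps as in
\cite{yan2026}, the objective is $\mathcal J^q(\pi)=\E[\Gamma^q]$, where
\begin{align*}
 \Gamma^q&=g(X^q_T)+\int_0^T\mathfrak r(t,\bS^q_{t-},I_{t-},\pi_t,\lambda^q_t)\,dt,\\
 \mathfrak r(t,\bs,i,u,\ell)&=r_0(t,\bs,i,u)-\tfrac12\kappa(i)\nu^2-\chi_{i,1-i}\nu\\
 &\quad-\frac\eta2\Bigl(|\Sigma_X(t,\bs,i,u,\ell)|^2
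        +\sum_j\ell_j\int m_X^2\,\rho_j(dm)\Bigr).
\end{align*}
Here $u=(a,e,\nu)$, $\Sigma_X$ is the first row of $\Sigma$, and $m_X$ is the
first coordinate of $m$. The full-information value is
$V^q=\sup_\pi\mathcal J^q(\pi)$.

\subsection{Assumptions}

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_1$ for the
$\ell^1$ norm, and $\|\cdot\|$ for the matrix norm induced by $\|\cdot\|_1$. The
constants $H$ and $L$ do not depend on $K$ or on $(t,i,u)$.

\begin{assumption}[Kernels]
\label{ass:kernel}
We have $\|\Phi^q(r,e)\|\le H$ for all $q,r,e$, and
\[
 \epsilon_K:=\int_0^Td_K(r)\,dr\longrightarrow0,\qquad
 d_K(r):=\sup_{e\in E}\|\Phi^K(r,e)-\Phi(r,e)\|.
\]
\end{assumption}

\begin{assumption}[Dynamics]
\label{ass:dynamics}
Each $\varphi\in\{b,\Sigma\}$ satisfies $|\varphi(t,0,i,u,0)|\le L$ and
\begin{equation}
 |\varphi(t,\bs,i,u,\ell)-\varphi(t,\bs',i,u,\ell')|
 \le L\bigl(|\bs-\bs'|+\|\ell-\ell'\|_1\bigr).
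 \label{eq:lip}
\end{equation}
The laws $\rho_j$ have finite second moments. Each system has a unique
nonexplosive strong solution, and
\begin{equation}
 \sup_{q,\pi}\E\Bigl[\sup_{t\le T}|\bS^q_t|^4+\|N^q_T\|_1^4
   +\int_0^T\|\lambda^q_t\|_1^4\,dt\Bigr]<\infty .
 \label{eq:moments}
\end{equation}
\end{assumption}

\begin{assumption}[Rewards]
\label{ass:reward}
We have $|r_0(t,0,i,u)|+|g(0)|\le L$ and, for states $\bs,\bs'$ with first
coordinates $x,x'$,
\[
 |r_0(t,\bs,i,u)-r_0(t,\bs',i,u)|+|g(x)-g(x')|
 \le L(1+|\bs|+|\bs'|)\,|\bs-\bs'|.
\]
\end{assumption}

\begin{remark}
All of these conditions, including \eqref{eq:moments}, are contained in
Assumptions~A.1--A.4 of \cite{yan2026}. We have dropped the ones we do not use,
such as Lipschitz continuity in the control.
\end{remark}

\section{Full-information approximation}
\label{sec:proof}

Fix $K$ and a control $\pi$. The prefix $\Delta$ denotes a difference between the
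two systems, so that $\Delta\bS=\bS^K-\bS$, $\Delta\lambda=\lambda^K-\lambda$,
and so on. The constant $C$ may change between occurrences but never depends on
$K$ or $\pi$.

\subsection{When do the histories separate?}

A point $(t,\theta,m)$ of $\Pi^j$ is \emph{unmatched} if exactly one system
accepts it, that is, if $\theta$ lies between $\lambda^j_t$ and
$\lambda^{K,j}_t$. Let $D_t$ count the unmatched points of both types up to time
$t$. This count is finite, since $D_T\le\|N_T\|_1+\|N^K_T\|_1$. Define the
stopping time
\[
 \tau:=\inf\{t\le T:D_t\ge1\},\qquad\inf\emptyset=\infty .
\]

\begin{lemma}[First unmatched incident]
\label{lem:first}
With $n:=\|N_T\|_1$,
\[
 \int_0^{T\wedge\tau}\|\Delta\lambda_t\|_1^2\,dt\le2Hn^2\epsilon_K,
 \qquad
 \P(\tau\le T)\le\E[n]\,\epsilon_K .
\]
\end{lemma}

\begin{proof}
Let $t_1,\dots,t_n$ be the incident times of the original system. For
$t\le T\wedge\tau$ the two histories agree on $(0,t)$, so \eqref{eq:intensity}
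gives
\begin{equation}
 \|\Delta\lambda_t\|_1
 =\Bigl\|\int_{(0,t)}(\Phi^K-\Phi)(t-s,\bar e_t)\,dN_s\Bigr\|_1
 \le\sum_{t_k<t}d_K(t-t_k).
 \label{eq:key}
\end{equation}
The last sum is at most $2Hn$, and its integral over $[0,T]$ is at most
$n\epsilon_K$. This proves the first bound. At time $t$, the values of $\theta$
that give unmatched points form two intervals, one per type, of total length
$\|\Delta\lambda_t\|_1$. Since $\one_{\{t\le\tau\}}$ and both intensities are
predictable, the compensation formula yields
\[
 \P(\tau\le T)\le\E[D_{T\wedge\tau}]
 =\E\int_0^{T\wedge\tau}\|\Delta\lambda_t\|_1\,dt\le\E[n]\,\epsilon_K .\qedhere
\]
\end{proof}

\subsection{From matched histories to converging values}

\begin{theorem}[Full-information convergence]
\label{thm:main}
Under Assumptions~\ref{ass:kernel}--\ref{ass:reward}, for every $K$,
\begin{align}
 \sup_\pi\E\Bigl[\sup_{t\le T}|\bS^K_t-\bS_t|^2
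   +\int_0^T\|\lambda^K_t-\lambda_t\|_1^2\,dt\Bigr]&\le C\sqrt{\epsilon_K},
   \label{eq:process}\\
 |V^K-V|\le\sup_\pi|\mathcal J^K(\pi)-\mathcal J(\pi)|&\le C\sqrt{\epsilon_K}.
   \label{eq:value}
\end{align}
In particular, all these errors tend to zero as $K\to\infty$.
\end{theorem}

\begin{proof}
\emph{Reduction to one expectation.}
For a pair of paths, put
$\|(\bs,\ell)\|_*^2:=\sup_{t\le T}|\bs_t|^2+\int_0^T\|\ell_t\|_1^2\,dt$, and set
\[
 \mathcal E:=\|(\Delta\bS,\Delta\lambda)\|_*,\qquad
 M:=1+\|(\bS,\lambda)\|_*+\|(\bS^K,\lambda^K)\|_* .
\]
Then $\mathcal E\le M$, and $\E[M^4]\le C$ by \eqref{eq:moments}. Since
$\Sigma_X$ is Lipschitz with linear growth, Assumption~\ref{ass:reward} gives
\begin{multline*}
 |\mathfrak r(t,\bs,i,u,\ell)-\mathfrak r(t,\bs',i,u,\ell')|\\
 \le C\bigl(1+|\bs|+|\bs'|+\|\ell\|_1+\|\ell'\|_1\bigr)
       \bigl(|\bs-\bs'|+\|\ell-\ell'\|_1\bigr).
\end{multline*}
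Cauchy--Schwarz in time and the bound on $g$ now give
$|\Gamma^K-\Gamma|\le CM\mathcal E$. Comparison with the zero path likewise gives
$|\Gamma^q|\le CM^2$, so the values are finite. As also
$\mathcal E^2\le M\mathcal E$, both \eqref{eq:process} and \eqref{eq:value}
follow once we show that $\E[M\mathcal E]\le C\sqrt{\epsilon_K}$.

\emph{Before $\tau$.}
A matched point adds the same mark $m$ to both states in \eqref{eq:state}. Hence,
for $t<\tau$, the difference $\Delta\bS_t$ equals the continuous process
\[
 Y_t:=\int_0^{t\wedge\tau}\Delta b_s\,ds+\int_0^{t\wedge\tau}\Delta\Sigma_s\,dB_s .
\]
Let $F(t):=\E[\sup_{s\le t}|Y_s|^2]$. Apply Cauchy--Schwarz to the first
integral, and Doob's inequality and It\^o's isometry to the second. With
\eqref{eq:lip} and then Lemma~\ref{lem:first}, we obtain
\[
 F(t)\le C\,\E\int_0^{t\wedge\tau}
     \bigl(|\Delta\bS_{s-}|^2+\|\Delta\lambda_s\|_1^2\bigr)ds
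 \le C\int_0^tF(s)\,ds+C\epsilon_K .
\]
The middle term is at most $C\,\E[M^2]$, so $F$ is bounded, and Gronwall's
inequality gives $F(T)\le C\epsilon_K$. Using Lemma~\ref{lem:first} again,
\[
 \E[\mathcal E^2\one_{\{\tau>T\}}]\le F(T)+2H\,\E[n^2]\,\epsilon_K\le C\epsilon_K .
\]

\emph{Splitting on $\tau$.}
On $\{\tau\le T\}$ we use only $\mathcal E\le M$. By Cauchy--Schwarz and
Lemma~\ref{lem:first},
\[
 \E[M\mathcal E]
 \le\sqrt{\E[M^2]\,\E[\mathcal E^2\one_{\{\tau>T\}}]}
   +\sqrt{\E[M^4]\,\P(\tau\le T)}
 \le C\sqrt{\epsilon_K}.\qedhere
\]
\end{proof}

This completes the proof of \cite[Theorem~A.6]{yan2026}. The rest of the paper
concerns complements.

\begin{remark}[Signed kernels]
The form of the intensity was used only to obtain the bound \eqref{eq:key}. That
bound survives if the kernels are signed and the memory term in
\eqref{eq:intensity} is replaced by its componentwise positive part, which is a
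$1$-Lipschitz map. Under Assumptions~\ref{ass:kernel}--\ref{ass:reward}, the
theorem therefore also holds for this readout, which is the one used in
\cite{bielecki2026} and in the empirical part of \cite{yan2026}.
\end{remark}

\subsection{Can the rate be improved?}

For Lipschitz rewards and a volatility that does not involve the intensity,
\citet[Theorem~4.1]{khabou2025} give a value error linear in the kernel error.
In the present model, the square root in \eqref{eq:value} cannot be avoided.

\begin{example}[Short bursts of volatility]
\label{ex:sharp}
Take $T=2$, $\beta=1$, $(\mu^S,\mu^A)=(0,1)$ and $\Phi=0$. Let the only nonzero
entry of $\Phi^K$ be $\Phi^K_{SA}(r,e)=\mathrm e^{-Kr}$. Let $\bS_0$, the drift,
the marks and $r_0$ vanish, and take $g(x)=-|x|$. Choose $\Sigma$ so that
$R^q\equiv0$ and $dX^q_t=\lambda^{q,S}_t\,dW_t$, where $W$ is the second
coordinate of $B$. Then the assumptions hold and
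$V-V^K\ge\frac13\sqrt{\epsilon_K}$.
\end{example}

\begin{proof}
Here $\epsilon_K=(1-\mathrm e^{-2K})/K$, and the control affects neither the
incidents nor the state. Both systems have the same unit-rate Poisson process
$N^A$, and $\lambda^{K,S}\le N^A_T$. Given $N^A$, the count $N^{K,S}$ is Poisson
and $X^K$ is a Gaussian martingale. This gives \eqref{eq:moments}, and the other
assumptions are immediate.

All rewards are nonpositive. In the original system $X\equiv0$, so $\nu=0$
attains $V=0$. In the approximate system $V^K\le-\E|X^K_T|$. With probability
$1-\mathrm e^{-1}$, the process $N^A$ jumps in $(0,1]$, and then the conditional
variance of $X^K_T$ is
\begin{equation}
 \int_0^2(\lambda^{K,S}_t)^2\,dt\ge\int_0^1\mathrm e^{-2Kr}\,dr=\frac{\epsilon_K}2 .
 \label{eq:lower}
\end{equation}
Thus, with $\xi$ a standard normal variable,
$\E|X^K_T|\ge(1-\mathrm e^{-1})\,\E|\xi|\,\sqrt{\epsilon_K/2}
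\ge\frac13\sqrt{\epsilon_K}$.
\end{proof}

The rate in \eqref{eq:process}, by contrast, is not optimal: the estimates in
\cite{yan2026} yield $\epsilon_K^{2/3}$ for that quantity.
Appendix~\ref{app:linear} obtains the optimal order $\epsilon_K$ by a separate
short argument.

\section{Conclusion}
\label{sec:conclusion}

Full-information convergence does not require an estimate of how mismatched
incidents propagate. The probability of a first mismatch, together with the usual
stability estimate for continuous It\^o equations, gives the theorem and the
optimal order of the value error. Like the original theorem, our comparison
inserts one control process into both systems and uses a baseline that does not
depend on the state. For a fixed feedback rule evaluated separately in each
system, the efforts may differ before the first unmatched incident, and
\eqref{eq:key} would acquire an additional term.

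\appendix

\section{The optimal mean-square rate}
\label{app:linear}

This appendix is not needed for Theorem~\ref{thm:main}. It sharpens
\eqref{eq:process} by counting all unmatched incidents. The rate agrees, for
bounded kernels, with that of \cite[Theorem~2.2]{khabou2025}, where the intensity
does not enter the volatility. We use the fact that the count is an integer, as
\citet{chevallier2016} does in mean-field coupling estimates.

\begin{proposition}[Linear mean-square error]
Under Assumptions~\ref{ass:kernel} and~\ref{ass:dynamics}, the left side of
\eqref{eq:process} is at most $C\epsilon_K$. This order is optimal.
\end{proposition}

\begin{proof}
Put $\delta_t:=\|\Delta\lambda_t\|_1$ and $h_t:=\sum_{t_k<t}d_K(t-t_k)$. As in
Lemma~\ref{lem:first}, $\E\int_0^T(h_t+h_t^2)\,dt\le C\epsilon_K$. For every
$t\le T$,
\[
 \Delta\lambda_t=\int_{(0,t)}\Phi^K(t-s,\bar e_t)\,d(N^K-N)_s
   +\int_{(0,t)}(\Phi^K-\Phi)(t-s,\bar e_t)\,dN_s ,
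\]
so $\delta_t\le HD_t+h_t$. Since $D_t\le D_t^2$,
\begin{equation}
 \delta_t+\delta_t^2\le C\bigl(D_t^2+h_t+h_t^2\bigr).
 \label{eq:integer}
\end{equation}
The jump part of $(\Delta\bS,D)$ is a sum of integrals against the $\Pi^j$. Their
integrands are predictable, bounded by $1+|m|$, and zero except at unmatched
points. By Doob's inequality and the Poisson isometry, the supremum over $[0,t]$
of the compensated integrals has second moment at most
$C\,\E\int_0^t\delta_s\,ds$. By Cauchy--Schwarz, the supremum of the compensators
has second moment at most $C\,\E\int_0^t\delta_s^2\,ds$.

Let $G(t):=\E[\sup_{s\le t}|\Delta\bS_s|^2+D_t^2]$, which is bounded by
\eqref{eq:moments}. Treating the drift and Brownian terms as in
Theorem~\ref{thm:main}, and then using \eqref{eq:integer}, we get
\[
 G(t)\le C\,\E\int_0^t\bigl(|\Delta\bS_{s-}|^2+\delta_s+\delta_s^2\bigr)ds
 \le C\int_0^tG(s)\,ds+C\epsilon_K .
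\]
Gronwall's inequality gives $G(T)\le C\epsilon_K$, and \eqref{eq:integer} then
gives $\E\int_0^T\delta_t^2\,dt\le C\epsilon_K$. In Example~\ref{ex:sharp}, this
last expectation is at least $(1-\mathrm e^{-1})\epsilon_K/2$ by
\eqref{eq:lower}.
\end{proof}

\end{document}
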